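# Batched Model-Free Reinforcement Learning: Almost Optimal Regret and Sharp Batch Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies model-free reinforcement learning in tabular episodic Markov decision processes when the policy may change only at a few times fixed in advance. There are $S$ states, $A$ actions, $H$ steps per episode and $K$ episodes. The known guarantees for model-free algorithms allow $\mathrm{poly}(S,A,H)\log K$ policy changes. Doubly logarithmic counts have required a stored transition model, and even then the upper and lower bounds do not match. We propose Batch-Q, which combines parallel explorers at different probability scales, a streaming policy design, and reference-advantage decomposition. For every fixed $\epsilon>0$, once $K$ exceeds a polynomial in $SAH$, it attains regret $\tilde O(\sqrt{H^3SAK})$ with $O(SAH)$ memory and
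$$(2e+\epsilon)\frac{H}{\log_AK}+\log_2\log_2K+O(1)$$
batches. We also prove that neither leading constant can be improved, even with unlimited memory.

## 1 Introduction

In reinforcement learning (RL), an agent improves its policy by interacting with an unknown Markov decision process (MDP). Two resources besides data often limit the agent. One is adaptivity: every new policy may need to be tested and deployed, so data arrive in a few large batches. The other is memory: model-free methods keep value tables and avoid storing the much larger transition model. We study whether both resources can be saved at once. Further literature is discussed in Appendix B.

### 1.1 Batched RL: prior works and limitations

We work with tabular episodic MDPs whose transitions depend on the step. The minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Jin et al., 2018; Domingues et al., 2021). We call an algorithm almost optimal if it attains this rate once $K$ is polynomially large.

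Among model-free methods, Bai et al. (2019) obtained $O(H^3SA\log K)$ policy switches. Z. Zhang et al. (2020) reduced this to $O(H^2SA\log K)$ with almost optimal regret. The more recent algorithm of H. Zhang et al. (2025) improves the regret bound and still has a logarithmic switching cost.

Model-based methods need far fewer updates. Qiao et al. (2022) obtained $O(HSA\log\log K)$ switches with suboptimal regret. Z. Zhang et al. (2022) obtained almost optimal regret with $O(H+\log\log K)$ batches. They also showed that regret $\tilde O(\mathrm{poly}(S,A,H)\sqrt K)$ requires $\Omega(H/\log_AK+\log\log K)$ batches. Both algorithms design their policies in an estimated model with $S^2AH$ entries, and the two batch bounds differ by a factor $\log_AK$ in the horizon term. This leaves the following question:

> *How many batches does almost optimal regret require, and can a model-free algorithm attain that number?*

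### 1.2 Summary of our contributions

We determine the number of batches, including its leading constants, and attain it without a model.

- **Algorithmic design.** Batch-Q has three main elements.

  (1) *Parallel explorers.* Several explorers share each batch. Each covers the states that can be reached with probability above its own threshold, and advances many steps per batch. When an explorer reaches step $H$, its data eliminate poor actions, and longer batches become affordable.

  (2) *Streaming policy design.* The next policy is computed during the current batch. Each step of dynamic programming reads fresh transitions and discards them.

  (3) *Reference-advantage updates.* Half of a batch evaluates a fixed reference function at all steps simultaneously. Only a small correction is evaluated step by step.

- **Performance guarantees.** To our knowledge, Batch-Q is the first almost optimal model-free algorithm whose number of policy updates is $o(\log K)$. Its batch count also improves on the best model-based bound. A new lower bound matches both of its leading constants. Table 1 gives a comparison.

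- **Technical novelty.** (1) *Planning across many unstored models.* Successive calls of the planner use different empirical models. We show that the averaged output is an exact occupancy measure of a single model in the confidence set. One table can therefore replace the whole list of planned policies. (2) *A lower bound across scales.* We test one schedule against combination locks with all entry probabilities. This gives an integral inequality whose solution is the constant $2e$.

**Table 1.** Algorithms with few policy updates. Regret bounds omit logarithmic factors and lower-order terms.

| Type | Algorithm | Regret | Policy updates | Memory |
|---|---|---|---|---|
| Model-based | Qiao et al. (2022)† | $\sqrt{H^5S^2AK}$ | $O(HSA\log\log K)$ | $\Omega(S^2AH)$ |
| Model-based | Z. Zhang et al. (2022) | $\sqrt{H^3SAK}$ | $O(H+\log\log K)$ | $\Omega(S^2AH)$ |
| Model-free | Bai et al. (2019)†‡ | $\sqrt{H^4SAK}$ | $O(H^3SA\log K)$ | $O(SAH)$ |
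| Model-free | Z. Zhang et al. (2020)†‡ | $\sqrt{H^3SAK}$ | $O(H^2SA\log K)$ | $O(SAH)$ |
| Model-free | **Batch-Q** | $\sqrt{H^3SAK}$ | $\frac{(2e+\epsilon)H}{\log_AK}+\log_2\log_2K+O(1)$ | $O(SAH)$ |

† Uses deterministic policies. ‡ Allows adversarial initial states and chooses its update times adaptively.

Section 2 formulates the problem, Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 concludes, and the appendices contain the proofs.

## 2 Background and problem formulation

### 2.1 Preliminaries

**Tabular episodic MDP.** There are $S$ states, $A\ge2$ actions and $H$ steps. Every episode starts at a fixed state $s_1$. An unknown initial distribution is handled by prepending one step.

We write $x=(s,a,h)$ for a triple and $D=SAH$ for the number of triples. A visit to $x$ produces a reward $R\in[0,1]$ and a next state $s'$ from an unknown law. The reward has mean $r(x)$, and $s'\sim P_x$. For $V=(V_h)_h$ with $V_{H+1}=0$, we write $P_xV=\mathbb E[V_{h+1}(s')]$.

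**Policies and value functions.** A Markov policy $\pi$ plays $a$ with probability $\pi_h(a\mid s)$. Its value functions are $V^\pi,Q^\pi$, and the optimal ones are $V^\star,Q^\star$. Let
$$\mathrm{gap}(\pi)=V_1^\star(s_1)-V_1^\pi(s_1).$$
The occupancy $d^\pi(x)$ is the probability that $\pi$ visits $x$. We write $\langle d,f\rangle=\sum_xd(x)f(x)$.

### 2.2 The batched RL framework

As in Z. Zhang et al. (2022), the learner knows $K$ and fixes a schedule $0=t_0<t_1<\dots<t_B=K$ before seeing any data. At the start of batch $b$ it chooses one possibly randomized policy for episodes $t_{b-1}+1,\dots,t_b$. If $\pi^k$ is the policy of episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{gap}(\pi^k).$$
Our algorithm deploys Markov policies and uniform mixtures of them, with one component drawn per episode. Our lower bound allows any dependence on the history of the current episode.

The learner sees transitions as a stream and may update its memory during a batch. Memory is counted in stored numbers. Following Jin et al. (2018), an algorithm is *model-free* if its memory is asymptotically smaller than the $S^2AH$ needed to store the MDP.

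## 3 Algorithm design

### 3.1 Basic structure: shared batches and separate explorers

The inputs are an integer $L\ge40$ and $\delta\in(0,1)$. Set
$$\iota=\ln\frac{6S^2AHK}{\delta},\quad \kappa=K^{1/(2L)},\quad M=L-15,\quad \lambda=\lceil3D\iota\rceil,\quad C=32\lambda .$$
Thus $\sqrt K=\kappa^L$. We assume throughout that
$$\kappa\ge1000\,LD\iota. \tag{1}$$

**Exploration.** The first phase has stages $i=0,\dots,M$. Define
$$G_0=0,\qquad G_j=\frac{H}{M\log_A\kappa}\Big(\frac M{M-1}\Big)^j\quad(1\le j\le M),\qquad G_{M+1}=\frac{MG_M}{M-15}.$$
Stage $i$ consists of $\lceil G_{i+1}-G_i\rceil+1$ batches of $\lceil\kappa^{L+i-1}\rceil$ episodes each.

The explorers are indexed by $j\in\{1,\dots,M\}\cup\{L\}$. Explorer $j$ has threshold $\tau=\kappa^{-j-8}$. Explorer $j\le M$ is active in stages $0,\dots,j-1$. Explorer $L$ is active from stage $15$ onward.

**Refinement.** Only explorer $L$ remains in the second phase. The batch lengths and accuracy levels are
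$$N_1=\lceil\kappa^{2L-16}\rceil,\qquad N_{t+1}=\lceil\sqrt{KN_t}\rceil,\qquad \varepsilon_t=700H\sqrt{C\iota/N_t}\quad(t\ge1).$$
We also set $\varepsilon_0=\kappa^{-M}$. The last batch is cut off at episode $K$.

**Passes.** A batch of length $N$ is read in disjoint runs of episodes, called passes. A *short pass* has $n=\lceil N/\kappa^2\rceil$ episodes, and a *long pass* has $\lceil N/2\rceil$. The deployed policy does not change between passes.

### 3.2 Algorithm details

The algorithm keeps a set of *allowed* actions at each $(s,h)$, initially all actions. In the algorithm and its analysis, maxima range over allowed actions, and $\pi$ ranges over Markov policies that use only allowed actions.

Each explorer has its own depth $m$, trusted set of triples $\mathcal T$, and policy $\bar\pi$. On activation, $m=0$, $\mathcal T=\emptyset$, and $\bar\pi$ is uniform on allowed actions.

**Step 1. Deployment.** An explorer's behavior policy follows $\bar\pi$ through step $m+1$ and then plays uniformly among allowed actions. The batch deploys the uniform mixture of the active explorers' behavior policies.

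The explorers take turns using passes, and each reads only its own episodes within its passes. Let $\mu(x)$ be the probability that an episode belongs to the explorer under consideration and visits $x$.

**Step 2. Counting and trimming.** In stage $i$, explorer $j$ has look-ahead
$$\ell=\lfloor(M+i-j)\log_A\kappa\rfloor$$
if $m<H$. Whenever $m=H$, it uses $\ell=0$. Set $\theta(x)=\tau$ at steps up to $m+1$, and $\theta(x)=\tau A^{-\ell}$ at later steps.

One short pass gives the empirical frequencies $\hat\mu(x)$. The *candidates* are the triples of $\mathcal T$ and the allowed triples at steps $m+1,\dots,\min\{H,m+1+\ell\}$. The explorer sets
$$\mathcal T\leftarrow\{\text{candidates }x:\hat\mu(x)\ge2\theta(x)\},\qquad m\leftarrow\min\{H,m+1+\ell\}.$$

In each of its later passes in this batch, of length $n'$, it uses only the first
$$n_x=\lceil n'\hat\mu(x)/4\rceil$$
visits to each $x\in\mathcal T$. We write $\mathrm{avg}_x$ for the average over these visits. The quota $n_x$ is known before the pass begins.

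**Step 3. Reference function and elimination.** Explorer $j\le M$ performs this step in the last batch of stage $j-1$ and then retires. For $h=H,\dots,1$, it uses one short pass to compute
$$Q^{\rm ref}(x)=\mathrm{avg}_x[R+V^{\rm ref}_{h+1}(s')]\quad(x\in\mathcal T),\qquad V^{\rm ref}_h(s)=\max_aQ^{\rm ref}(s,a,h),$$
with $Q^{\rm ref}=0$ outside $\mathcal T$. Let
$$\Delta^{\rm ref}=V^{\rm ref}-Q^{\rm ref},\qquad \hat p_h(s)=\sum_{a:(s,a,h)\in\mathcal T}\hat\mu(s,a,h).$$
An allowed action remains allowed if and only if
$$\hat p_h(s)\,\Delta^{\rm ref}(s,a,h)\le6\kappa^{-j-3}. \tag{2}$$
The function $V^{\rm ref}$ of explorer $M$ is kept for the rest of the run.

**Step 4. Reference-advantage update.** This step occurs only during refinement. One long pass computes
$$\hat y(x)=\mathrm{avg}_x[R+V^{\rm ref}_{h+1}(s')]$$
for all $x\in\mathcal T$ simultaneously. Then, for $h=H,\dots,1$, one short pass computes
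$$\hat Q(x)=\mathrm{clip}_{[0,H-h+1]}\Big(\hat y(x)+\mathrm{avg}_x[(\hat V_{h+1}-V^{\rm ref}_{h+1})(s')]\Big),\qquad \hat V_h(s)=\max_a\hat Q(s,a,h),$$
with $\hat Q=0$ outside $\mathcal T$. In refinement batch $t$ the *cost* is $c=(\hat V-\hat Q)/\varepsilon_t$. During exploration the cost is $c=0$.

**Step 5. Policy design.** We use two subroutines, each taking at most $H$ short passes.

- $\mathrm{Plan}(f)$ works backward. It sets $Q(x)=f(x)+\mathrm{avg}_x[V_{h+1}(s')]$ on $\mathcal T$, $Q(x)=f(x)$ elsewhere, and $V_h=\max_aQ$. It returns a greedy policy and $V_1(s_1)$.
- $\mathrm{Flow}(\pi)$ works forward from mass one at $s_1$. The mass at $(s,h)$ is split according to $\pi_h(\cdot\mid s)$ to give $\hat d(s,a,h)$. In the pass for step $h$, each of the $n_x$ visits to $x\in\mathcal T$ adds $\hat d(x)/n_x$ to the mass of its next state. It returns $\hat d$.

Starting from the table $\nu=0$, the explorer repeats the following at most $\lambda$ times.

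1. Set $\varphi=1/(\nu+\tau)$ and $(\pi,v)=\mathrm{Plan}(\varphi-4\lambda c)$.
2. If $1+v\le4\lambda$, leave the loop.
3. Set $\hat d=\mathrm{Flow}(\pi)$, $w=1/(1+\langle\hat d,\varphi\rangle)$, and $\nu\leftarrow\nu+w\hat d$.

It then takes a policy $\pi^0$ that uses only zero-cost actions, and adds $(1-\sum w)\,\mathrm{Flow}(\pi^0)$ to $\nu$. The new policy is
$$\bar\pi_h(a\mid s)\propto\nu(s,a,h),$$
taken uniform on allowed actions where this mass is zero.

> **Algorithm 1: Batch-Q.** For each batch of the schedule:
> 1. Deploy the mixture in Step 1.
> 2. Run Step 2 for each active explorer.
> 3. If this is the last batch of a stage $i<M$, run Step 3 for explorer $i+1$.
> 4. If this is a refinement batch, run Step 4.
> 5. Run Step 5 for each explorer that remains active.
>
> If a quota is missed or $\sum w>1$, keep the current policy until episode $K$.

### 3.3 Intuition behind the algorithm design

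**Parallel explorers: the source of the constant $2e$.** A region entered with probability $K^{-\gamma}$ must be explored before about $K^{1/2+\gamma}$ episodes have passed. A batch of length $K^y$ can explore about $(y-\gamma)\log_AK$ further steps of that region. Early, short batches therefore also make progress on rare regions, although more slowly. Using all of this progress takes $2H/\log_AK$ batches to handle $\gamma=0$. The cumulative count then grows like $e^{2\gamma}$ until $\gamma=1/2$.

**Policy design: exploration priced by suboptimality.** Step 5 searches for a policy that is poorly covered relative to its cost and adds it with a small weight. Only constant-factor accuracy is needed, so short passes suffice.

**Reference-advantage decomposition: the source of almost optimal regret.** Backward induction needs a separate pass for each step. Estimating the full values in this way would lose a polynomial factor in the regret. The fixed reference needs no such splitting, and the remaining advantage has very small variance.

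## 4 Performance guarantees

We begin with the regret.

**Theorem 4.1 (Regret of Batch-Q).** *Under (1), with probability at least $1-\delta$,*
$$\mathrm{Regret}(K)\le10^5\,\iota\,\lceil\log_2\log_2K\rceil\sqrt{H^3SAK}.$$

For fixed $L$, condition (1) asks that $K$ exceed a polynomial in $SAH\iota$. Its degree $2L\ge80$ is large, and we have not optimized it. The next result bounds the resources.

**Theorem 4.2 (Batches and memory of Batch-Q).** *Under (1), Batch-Q uses at most*
$$\frac{2eL}{L-31}\cdot\frac{H}{\log_AK}+\log_2\log_2K+2L$$
*batches. It stores $O(L\cdot SAH)$ numbers and takes $O(\log A)$ amortized operations per step.*

Already $L=40$ matches the order of the lower bound of Z. Zhang et al. (2022). Taking $L=\Theta(1/\epsilon)$ gives the count in the abstract. We now show that its constants are necessary.

**Theorem 4.3 (Lower bound).** *Let $S,A,H\ge2$, $F\ge1$ and $\eta\in(0,1/12]$, with $K^\eta\ge4AHF$. Suppose that a learner with $B$ batches has expected regret at most $F\sqrt K$ on every MDP. Then, regardless of its memory,*
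$$B\ge2e(1-12\eta)\frac{H-1}{\log_AK}+\log_2\frac{\eta\ln K}{2\ln(32F)}.$$

**Corollary 4.4 (Sharp batch complexity).** *Let $B^\star$ be the fewest batches that allow expected regret at most $\sqrt{H^3SAK}\ln^2K$ on every MDP. Let $K\to\infty$ with $S,A,H\ge2$, $\ln(SA)\le(\ln K)^{o(1)}$ and $H\le K^{o(1)}$. Then*
$$B^\star=(1+o(1))\Big(\frac{2eH}{\log_AK}+\log_2\log_2K\Big).$$

Appendices D, E and F prove the three theorems in order. Appendix F also proves the corollary.

## 5 Conclusion

We determined the leading constants in the batch complexity of tabular RL. They can be approached arbitrarily closely with almost optimal regret and a constant number of tables of size $SAH$. Our results concern randomized policies and schedules fixed in advance. The corresponding constants for data-dependent schedules, and the smallest possible burn-in under $O(SAH)$ memory, are not settled here.

---

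**Organization of the appendix.** Appendix A introduces the notation of the analysis, and Appendix B reviews related work. Appendix C collects basic facts. Appendices D–F contain the main proofs.

## A Notation table

For a nonnegative kernel $P'$, define $d=d^\pi_{P'}$ by the flow equations
$$d(s,a,1)=\mathbb I[s=s_1]\pi_1(a\mid s),\qquad d(s',a',h+1)=\pi_{h+1}(a'\mid s')\sum_{s,a}d(s,a,h)P'_{s,a,h}(s').$$
The following quantities refer to one explorer.

| Symbol | Definition |
|---|---|
| $P^{\mathcal T}$ | $P$ with all rows outside $\mathcal T$ set to zero |
| $d^\pi_{\mathcal T}(x)$ | $d^\pi_{P^{\mathcal T}}(x)$, the probability of visiting $x$ with all earlier triples in $\mathcal T$ |
| $\mathrm{esc}(\pi)$ | the sum of $d^\pi_{\mathcal T}(x)$ over $x\notin\mathcal T$ at steps up to $m$, which is the probability of leaving $\mathcal T$ by step $m$ |
| $\Lambda(\pi)$ | $\sum_{x\in\mathcal T}d^\pi_{\mathcal T}(x)/\mu(x)$, evaluated after Step 2 |
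| $J^\pi_{P'}(f)$ | $1+\langle d^\pi_{P'},f\rangle$ |
| $J^\pi(f)$ | $1+\langle d^\pi_{\mathcal T},f\rangle$ |

When $m=H$ and $0\le f\le H$, separating the episodes that leave $\mathcal T$ gives
$$\langle d^\pi,f\rangle\le\sum_{x\in\mathcal T}d^\pi_{\mathcal T}(x)f(x)+H^2\mathrm{esc}(\pi). \tag{3}$$

## B Related works

**Batched and low-switching RL.** The closest work is Z. Zhang et al. (2022). We follow it and Qiao et al. (2022) in exploring forward through the steps, truncating rarely visited parts of the MDP, and using multiplicative accuracy of transitions. H. Zhang et al. (2026) give a recent account of low-switching algorithms. The schedule $N_{t+1}\approx\sqrt{KN_t}$ comes from Cesa-Bianchi et al. (2013) and Perchet et al. (2016).

**Variance reduction.** Reference-advantage decomposition is due to Z. Zhang et al. (2020), building on variance-reduced value iteration (Sidford et al., 2018). Zheng et al. (2025) compute it from per-triple sums collected while a policy is frozen, which is the form used in Step 4. Lemma C.3(c) is the total-variance calculation from these two reference-advantage analyses.

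**Exploration by optimal design.** Step 5 adapts the coordinate descent of Agarwal et al. (2014) for contextual bandits. Hazan et al. (2019) and Li et al. (2024) build exploratory policies in MDPs by repeated planning.

**Lower bounds.** Huang et al. (2022) and Z. Zhang et al. (2022) use instances that must be uncovered step by step to prove horizon-dependent lower bounds. The second half of Appendix F is the two-point argument for batched bandits (Perchet et al., 2016; Gao et al., 2019).

## C Basic facts and concentration inequalities

We repeatedly use the following consequences of (1):
$$H,D,L,\iota\le\kappa/1000,\qquad\lambda\le4D\iota,\qquad LC\le\kappa/7.$$

**Lemma C.1 (Schedule).**

(a) *We have $G_{M+1}\le\frac{2eL}{L-31}\frac H{\log_AK}$. Exploration has at most $G_{M+1}+2M+2\le\kappa$ batches and fewer than $K$ episodes.*

(b) *Explorer $j\le M$ has depth $H$ before the last batch of stage $j-1$. Explorer $L$ has depth $H$ before refinement.*

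(c) *Refinement has at most $\lceil\log_2\log_2K\rceil+1\le\kappa$ batches. Moreover, $\varepsilon_0\ge\varepsilon_1\ge\dots\ge\kappa^{-L}$ and $N_t\varepsilon_{t-1}\ge\kappa^{L-1}$.*

(d) *For every active explorer in a batch of scheduled length $N$, we have $N\tau\ge\kappa^6A^\ell$. All passes of the batch fit within $N$ episodes.*

*Proof.* (a) Put $Z=H/\log_A\kappa=2LH/\log_AK\le H$. Since $(M/(M-1))^{M-1}\le e$,
$$G_{M+1}\le\frac{eZM}{(M-1)(M-15)}\le\frac{eZ}{M-16}=\frac{eZ}{L-31}\le H.$$
Stage $i$ has at most $G_{i+1}-G_i+2$ batches, each of length at most $2\kappa^{2L-16}$.

(b) In each batch of stage $i$, the depth either reaches $H$ or grows by $\ell+1\ge(M+i-j)\log_A\kappa$. For $j\le M$, summation by parts and the geometric series give
$$\sum_{i<j}(G_{i+1}-G_i)(M+i-j)=MG_j-\sum_{t=1}^jG_t=Z.$$
For explorer $L$, the rate $M+i-L$ equals $i-15$. The same identity with $j=M$ gives
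$$\sum_{i=15}^M(G_{i+1}-G_i)(i-15)\ge Z-15G_M+(M-15)(G_{M+1}-G_M)=Z.$$
Neither calculation uses the additional last batch of a stage.

(c) By induction, $K^{1-2^{-t}}\le N_t\le N_{t+1}\le K$. Thus $N_t\ge K/2$ once $t\ge\log_2\log_2K$, which gives the count. Also $\varepsilon_1\le\kappa^{10-L}\le\varepsilon_0$ and $\varepsilon_t\ge N_t^{-1/2}\ge\kappa^{-L}$. Finally, $N_1\varepsilon_0\ge\kappa^{L-1}$, and $N_t\varepsilon_{t-1}\ge\sqrt K$ for $t\ge2$.

(d) During exploration, $N\tau\ge\kappa^{6+M+i-j}$, and $M+i-j\ge0$ for active explorers. During refinement, $\ell=0$ and $N\tau\ge\kappa^{L-24}$. A batch uses at most one long pass and $L(1+H+(2\lambda+1)H)\le\kappa^2/8$ short passes. ∎

**Lemma C.2 (Concentration).** *With probability at least $1-\delta$, the following hold for all explorers and batches.*

(a) *A candidate dropped in Step 2 has $\mu(x)<3\theta(x)$. A retained candidate has $\mu(x)\ge\theta(x)$ and $\mu(x)/2\le\hat\mu(x)\le3\mu(x)/2$.*

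(b) *In every later complete pass, of length $n'$, all quotas are met, and $n_x\ge n'\mu(x)/8\ge\iota$.*

(c) *If such a pass averages a variable $Y$ with $|Y-\mathbb EY|\le W$, then*
$$|\mathrm{avg}_xY-\mathbb EY|\le\sqrt{2\mathrm{Var}(Y)\iota/n_x}+W\iota/n_x.$$

(d) *In such a pass, the empirical law $P'_x$ of the $n_x$ next states satisfies*
$$|P'_x(s')-P_x(s')|\le\frac{P_x(s')}{5H}+\frac{40H\iota}{n\mu(x)}\qquad\text{for all }s'. \tag{4}$$

*Proof.* Condition on the history before a pass. Its episodes are i.i.d., and its quotas and the functions to be averaged are fixed. Generate successive outcomes at $x$ from an infinite i.i.d. sequence. The first $n_x$ outcomes are then defined whether or not the quota is met.

Apply Bernstein's inequality, in the form displayed in (c), to the frequency of $x$, to the $S$ next-state indicators, and to $Y$. There are at most $KD(S+2)$ applications, each failing with probability at most $2e^{-\iota}$. The total failure probability is at most $\delta$. This gives (c).

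Lemma C.1(d) gives $n'\theta(x)\ge\kappa^4$. Hence the frequency of $x$ in any pass differs from $\mu(x)$ by at most
$$\mu(x)/4+3\iota/n'\le(\mu(x)+\theta(x))/4.$$
This implies (a). It also shows that a retained triple is visited at least $n'\mu(x)/2\ge3n'\mu(x)/8+1\ge n_x$ times, which proves (b).

For (d), use $\sqrt{2p\iota/n_x}+\iota/n_x\le p/(5H)+5H\iota/n_x$ with $p=P_x(s')$, together with (b). ∎

**Lemma C.3 (Bellman residuals).** *Suppose that all optimal actions are allowed. Let $0\le Q(s,a,h)\le H-h+1$, and define*
$$V=\max_aQ,\qquad\Delta=V-Q,\qquad\rho(x)=Q(x)-r(x)-P_xV.$$
*Then $|\rho|\le H$, and the following hold.*

(a) *For every $\pi$, $V_1(s_1)-V_1^\pi(s_1)=\langle d^\pi,\Delta+\rho\rangle$.*

(b) *Let $u_h(s)=\max_a|Q-Q^\star|(s,a,h)$, so that $|V_h-V_h^\star|\le u_h$. If $\langle d^\pi,|\rho|\rangle\le\beta$ for all $\pi$, then $\mathbb E^\pi u_h(s_h)\le2\beta$ for all $\pi$ and $h$.*

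(c) *For every $\pi$, $\sum_xd^\pi(x)\mathrm{Var}_{P_x}(V^\star_{h+1})\le2H^2$.*

*Proof.* (a) Telescope $V_h(s)=\Delta(x)+\rho(x)+r(x)+P_xV$ along a trajectory.

(b) Start the same telescoping at $x$. Continuing greedily for $Q$ bounds $Q(x)-Q^\star(x)$ by the expected remaining sum of $|\rho|$. Continuing optimally bounds $Q^\star(x)-Q(x)$ in the same way.

Now follow $\pi$ before step $h$, play an action attaining $u_h$, and use either continuation. Both resulting policies are Markov, and each contributes at most $\beta$.

(c) Since $0\le P_xV^\star\le V_h^\star(s)\le H$, shifting the index bounds the sum by
$$\sum_h\mathbb E^\pi\big[V_h^\star(s_h)^2-(P_{x_h}V^\star)^2\big]\le2H\sum_h\mathbb E^\pi\big[V_h^\star(s_h)-P_{x_h}V^\star\big]=2HV_1^\star(s_1).\qquad∎$$

## D Proof of Theorem 4.1

We work on the event of Lemma C.2. Call an explorer *covered* in a batch if
$$\Lambda(\pi)\le N\tau/\kappa^4\qquad\text{for all }\pi. \tag{5}$$
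We first analyze Step 5 for a covered explorer. We then verify (5) batch by batch.

### D.1 Policy design

Let $\mathcal P$ consist of the kernels whose rows vanish outside $\mathcal T$ and are probability vectors satisfying (4) on $\mathcal T$. This set contains $P^{\mathcal T}$. It is closed under convex combinations, even when the weights differ between rows.

**Lemma D.1.** *For a covered explorer, all $P',P''\in\mathcal P$, all $\pi$ and all $0\le f\le1/\tau$,*
$$J^\pi_{P'}(f)\le2J^\pi_{P''}(f).$$

*Proof.* Suppose that $0\le P^1\le P^2$ entrywise and that the rows of $P^2$ sum to at most one. Splitting paths at their first use of $P^2-P^1$ gives
$$d^\pi_{P^2}(x)\le d^\pi_{P^1}(x)+\sum_yd^\pi_{P^1}(y)\|P^2_y-P^1_y\|_1. \tag{6}$$

Let $\alpha=1/(5H)$, so $(1+\alpha)^H\le5/4$ and $(1-\alpha)^H\ge3/4$. Put $\xi=50SH\iota\Lambda(\pi)/n$.

Apply (6) with $P^2=P'$ and $P^1=\min\{P',(1+\alpha)P^{\mathcal T}\}$. Here $d^\pi_{P^1}\le\frac54d^\pi_{\mathcal T}$. By (4), row $y\in\mathcal T$ differs by at most $40SH\iota/(n\mu(y))$ in $\ell_1$. Thus
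$$d^\pi_{P'}\le\tfrac54d^\pi_{\mathcal T}+\xi.$$

Next apply (6) with $P^2=(1-\alpha)P^{\mathcal T}$ and $P^1=\min\{P',P^2\}$. Now $d^\pi_{P^1}\le\min\{d^\pi_{P'},d^\pi_{\mathcal T}\}$, so
$$\tfrac34d^\pi_{\mathcal T}\le d^\pi_{P'}+\xi.$$

By (5), $D\xi/\tau\le50D^2\iota/\kappa^2\le1/4$. Therefore $\frac34J^\pi(f)\le J^\pi_{P'}(f)\le\frac54J^\pi(f)$. The same holds for $P''$, and the claim follows. ∎

**Lemma D.2.** *Suppose that the explorer is covered and $0\le c\le1/\tau$. Then $\sum w\le1$ in Step 5, and the output satisfies*
$$J^{\bar\pi}(c)\le4,\qquad\sum_x\frac{d^\pi_{\mathcal T}(x)}{d^{\bar\pi}_{\mathcal T}(x)+\tau}\le C\,J^\pi(c)\quad\text{for all }\pi. \tag{7}$$

*Proof.* Each call of Plan or Flow is an exact computation in an empirical kernel, whose rows at step $h$ come from that call's pass for step $h$. By Lemma C.2(d), each of these kernels lies in $\mathcal P$.

*Termination.* If Plan uses $P'$, then
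$$1+v-4\lambda=\max_\pi\{J^\pi_{P'}(\varphi)-4\lambda J^\pi_{P'}(c)\}.$$
Suppose that this is positive, and let $P''$ be the kernel used by the following call of Flow. Lemma D.1 gives
$$1/w=J^\pi_{P''}(\varphi)\ge\tfrac12J^\pi_{P'}(\varphi)>2\lambda J^\pi_{P'}(c)\ge\lambda J^\pi_{P''}(c).$$
Hence
$$w(1+\langle\hat d,c\rangle)\le1/\lambda. \tag{8}$$
In particular $\sum w\le1$, and $\nu\le1$ throughout the loop.

Each number $w\hat d(x)\varphi(x)$ lies in $[0,1]$, and their sum is $1-w\ge1/2$. Since $\log_2(1+z)\ge z$ on $[0,1]$, each addition raises $\sum_x\log_2(1+\nu(x)/\tau)$ by at least $1/2$. This potential starts at zero and is at most $D\log_2(1+K)<\lambda/2$. So the loop ends through its stopping test. For the last $\varphi$ and every $\pi$,
$$J^\pi(\varphi)\le2J^\pi_{P'}(\varphi)\le8\lambda J^\pi_{P'}(c)\le16\lambda J^\pi(c). \tag{9}$$

*Merging the policies.* The final table is $\nu=\sum_iw_i\hat d_i$, where $\sum_iw_i=1$ and $\hat d_i$ is an occupancy in some $P^i\in\mathcal P$. Define
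$$\bar P_x=\sum_i\frac{w_i\hat d_i(x)}{\nu(x)}P^i_x,$$
with $\bar P_x=P^{\mathcal T}_x$ if $\nu(x)=0$. Then $\bar P\in\mathcal P$. Averaging the flow equations gives
$$\sum_{a'}\nu(s',a',h+1)=\sum_{s,a}\nu(s,a,h)\bar P_{s,a,h}(s').$$
By induction on $h$, $\nu=d^{\bar\pi}_{\bar P}$.

Summing (8) gives $\langle\nu,c\rangle\le1$, so $J^{\bar\pi}(c)\le4$ by Lemma D.1. The same lemma with $f=\mathbb I[\cdot=x]/\tau$ gives
$$\nu(x)+\tau\le2(d^{\bar\pi}_{\mathcal T}(x)+\tau).$$
The final addition only increases $\nu$, so $1/(d^{\bar\pi}_{\mathcal T}+\tau)\le2\varphi$. Now (9) proves the second part of (7). ∎

### D.2 Exploration

**Lemma D.3.** *In each exploration batch, every active explorer is covered. After Step 2, for all $\pi$,*
$$\Lambda(\pi)\le\kappa^2A^\ell,\qquad H^2\mathrm{esc}(\pi)\le\kappa^5\tau/2.$$

*Proof.* We show inductively that each batch starts with
$$\sum_x\frac{d^\pi_{\mathcal T}(x)}{d^{\bar\pi}_{\mathcal T}(x)+\tau}\le C. \tag{10}$$
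On activation only step one contributes, and the sum is at most $A\le C$.

Let $m,\mathcal T$ be the values at the start of a batch, and let $\mathcal T'$ be the set after Step 2. At steps up to $m+1$ we have $\mu\ge d^{\bar\pi}_{\mathcal T}/L$ and $d^\pi_{\mathcal T'}\le d^\pi_{\mathcal T}$. Over these steps, (10) and Lemma C.2(a) give
$$\sum_{x\text{ retained}}\frac{d^\pi_{\mathcal T'}(x)}{\mu(x)}\le2LC,\qquad\sum_{x\text{ dropped}}d^\pi_{\mathcal T'}(x)\le4LC\tau. \tag{11}$$

Now take a candidate $x$ at a step beyond $m+1$. For a triple $y$ at step $m+1$, let $q(y)$ be the probability that uniform play after $y$ visits $x$. At most $\ell$ actions are chosen along the way, so any policy visits $x$ from $y$ with probability at most $A^\ell q(y)$. Also $\mu(y)q(y)\le\mu(x)$. Therefore
$$d^\pi_{\mathcal T'}(x)\le A^\ell\sum_{y\in\mathcal T'\text{ at step }m+1}\frac{d^\pi_{\mathcal T'}(y)}{\mu(y)}\,\mu(y)q(y)\le2LCA^\ell\mu(x). \tag{12}$$

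It follows that $\Lambda(\pi)\le2LCDA^\ell\le\kappa^2A^\ell$. Lemma C.1(d) now gives (5). Elimination only shrinks the set of policies, so these bounds remain valid in Step 5. Lemma D.2 with $c=0$ then restores (10).

A candidate dropped beyond step $m+1$ has $\mu(x)<3\tau A^{-\ell}$. By (11) and (12), the batch increases $\mathrm{esc}(\pi)$ by at most
$$4LC\tau+6LCD\tau\le10LCD\tau.$$
Summing over at most $\kappa$ batches proves the escape bound. ∎

**Lemma D.4.** *After explorer $j$ performs Step 3, all optimal actions remain allowed. Every allowed policy satisfies $\mathrm{gap}(\pi)\le\kappa^{-j}$ and*
$$\mathbb E^\pi|V^{\rm ref}_h-V_h^\star|(s_h)\le2\kappa^{-j-3}\qquad\text{for all }h.$$

*Proof.* By induction on $j$, all optimal actions are allowed before this step. Put $\beta=\kappa^{-j-3}$, and let $\rho$ be the residual of $Q^{\rm ref}$. By Lemma C.1(b), $m=H$ and $\ell=0$, so $\Lambda(\pi)\le\kappa^2$.

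Lemma C.2(b,c) gives $|\rho(x)|\le9H\sqrt{\iota/(n\mu(x))}$ on $\mathcal T$. Since $j\le L-15$, we have $n\ge\kappa^{L+j-4}\ge\kappa^{2j+11}$. By (3), Cauchy–Schwarz and Lemma D.3, every policy allowed before this elimination satisfies
$$\langle d^\pi,|\rho|\rangle\le9H\sqrt{H\iota\kappa^2/n}+\kappa^5\tau/2\le\beta.$$
Lemma C.3(b) gives the claim about $V^{\rm ref}$.

Applied to the explorer's behavior policy, the same lemma gives $u_h(s)\sum_a\mu(s,a,h)\le2\beta$. An optimal action has $\Delta^{\rm ref}\le2u_h(s)$, and $\hat p_h(s)\le\frac32\sum_a\mu(s,a,h)$. Such an action therefore passes (2).

For a surviving $x\in\mathcal T$, we have $\mu(x)\Delta^{\rm ref}(x)\le2\hat p_h(s)\Delta^{\rm ref}(x)\le12\beta$. Apply Lemma C.3(a) to a surviving policy $\pi$ and to an optimal policy, and then use (3):
$$\mathrm{gap}(\pi)\le2\beta+\langle d^\pi,\Delta^{\rm ref}\rangle\le3\beta+12\beta\Lambda(\pi)\le\kappa^3\beta.\qquad∎$$

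### D.3 Refinement

Here $\tau=\kappa^{-L-8}$. By Lemma D.4, every allowed policy has gap at most $\varepsilon_0=\kappa^{15-L}$.

**Lemma D.5.** *At the start of refinement batch $t$,*
$$\mathrm{gap}(\bar\pi)\le6\varepsilon_{t-1},\qquad\sum_x\frac{d^\pi_{\mathcal T}(x)}{\mu(x)+\tau}\le2C\Big(1+\frac{\mathrm{gap}(\pi)}{\varepsilon_{t-1}}\Big)\quad\text{for all }\pi. \tag{13}$$

*Proof.* For $t=1$, use Lemma D.4, (10) and $\mu\ge d^{\bar\pi}_{\mathcal T}$. Assume (13) through batch $t$, and suppose that another batch follows. Write $N=N_t$ and $\varepsilon=\varepsilon_t$.

*Coverage and escape.* After trimming,
$$\Lambda(\pi)\le4C(1+\mathrm{gap}(\pi)/\varepsilon_{t-1}). \tag{14}$$
This is at most $\kappa^{17-L}/\varepsilon_{t-1}$. Lemma C.1(c) gives $N\tau/\kappa^4\ge\kappa^{-13}/\varepsilon_{t-1}$, so the explorer is covered.

By (13), each refinement batch so far increased $\mathrm{esc}(\pi)$ by at most $8C\tau(1+\kappa^L\mathrm{gap}(\pi))$. Adding at most $\kappa$ such terms to the bound in Lemma D.3 gives
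$$H^2\mathrm{esc}(\pi)\le\kappa^{-3}(\kappa^{-L}+\mathrm{gap}(\pi))\le(\varepsilon+\mathrm{gap}(\pi))/8. \tag{15}$$

*Reference error.* Put $z=\iota\Lambda(\pi)/N$. By (5), $z\le\tau\le\kappa^{-48}$. Let $\sigma^2(x)=\mathrm{Var}(R+V^{\rm ref}_{h+1}(s'))$. Split this variable into $R$, $V^\star$ and $V^{\rm ref}-V^\star$. Lemmas C.3(c) and D.4 give
$$\langle d^\pi,\sigma^2\rangle\le3(H+2H^2+2H^2\kappa^{-M-3})\le12H^2.$$
The long pass has $n_x\ge N\mu(x)/16$. By Lemma C.2(c) and Cauchy–Schwarz, its errors, weighted by $d^\pi_{\mathcal T}$, sum to at most
$$\sqrt{32z\cdot12H^2}+16Hz\le36H\sqrt z.$$

*Advantage error.* Let $U(\pi)=\sum_h\mathbb E^\pi(\hat V_h-V_h^{\rm ref})^2(s_h)$. The short passes have $n_x\ge N\mu(x)/(8\kappa^2)$, and we may take $W=2H$. Their weighted errors sum to at most
$$4\kappa\sqrt{U(\pi)z}+16H\kappa^2z\le(4\kappa\sqrt{U(\pi)}+H)\sqrt z.$$
Clipping cannot increase the error, because $r(x)+P_x\hat V\in[0,H-h+1]$. Thus the residual $\rho$ of $\hat Q$ satisfies
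$$\langle d^\pi,|\rho|\rangle\le(37H+4\kappa\sqrt{U(\pi)})\sqrt z+H^2\mathrm{esc}(\pi). \tag{16}$$

We use (16) twice. First insert $U(\pi)\le H^3$, $z\le\kappa^{-48}$ and the first inequality of (15). This gives $\langle d^\pi,|\rho|\rangle\le\kappa^{-20}$ for every $\pi$. Lemmas C.3(b) and D.4 then yield
$$U(\pi)\le4H^2\kappa^{-20}\le\kappa^{-2}.$$
Now insert this bound into (16). Using (14), (15) and $\varepsilon\le\varepsilon_{t-1}$,
$$\langle d^\pi,|\rho|\rangle\le82H\sqrt{\frac{C\iota}{N}}\Big(1+\frac{\mathrm{gap}(\pi)}\varepsilon\Big)+\frac{\varepsilon+\mathrm{gap}(\pi)}8\le\frac{\varepsilon+\mathrm{gap}(\pi)}4. \tag{17}$$

*The next policy.* Apply Lemma C.3(a) and (17) to an optimal policy and to a policy greedy for $\hat Q$. These give, respectively,
$$\hat V_1(s_1)-V_1^\star(s_1)\ge-\varepsilon/4,\qquad\hat V_1(s_1)-V_1^\star(s_1)\le\varepsilon/4.$$
With $\hat\Delta=\hat V-\hat Q$, the same identity now gives, for every $\pi$,
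$$|\langle d^\pi,\hat\Delta\rangle-\mathrm{gap}(\pi)|\le\varepsilon/2+\mathrm{gap}(\pi)/4.$$
Together with (3) and (15), this implies
$$\tfrac58(\mathrm{gap}(\pi)-\varepsilon)\le\langle d^\pi_{\mathcal T},\hat\Delta\rangle\le\tfrac54\mathrm{gap}(\pi)+\varepsilon/2. \tag{18}$$

The cost $c=\hat\Delta/\varepsilon$ is at most $H\kappa^L\le1/\tau$, so Lemma D.2 applies. The bound $J^{\bar\pi}(c)\le4$ and the left side of (18) give $\mathrm{gap}(\bar\pi)\le6\varepsilon$. The right side gives $J^\pi(c)\le2(1+\mathrm{gap}(\pi)/\varepsilon)$. The next batch has $\mu\ge d^{\bar\pi}_{\mathcal T}$, so (7) proves (13) for $t+1$. ∎

### D.4 Summing the regret

By Lemmas C.2 and D.2, the fallback in Algorithm 1 is never triggered before the last batch.

In stage $i$, every deployed policy has gap at most $H\kappa^{-i}$. This is trivial for $i=0$ and follows from Lemma D.4 otherwise. Each exploration batch therefore contributes at most $2H\kappa^{L-1}$, and exploration contributes at most $2H\sqrt K$ in total.

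The first refinement batch contributes at most $N_1\varepsilon_0\le\sqrt K$. By Lemma D.5, each later batch contributes at most
$$6N_{t+1}\varepsilon_t\le8400H\sqrt{C\iota K}\le96000\,\iota\sqrt{H^3SAK}.$$
There are at most $\lceil\log_2\log_2K\rceil$ such batches. Adding the contributions proves Theorem 4.1. ∎

## E Proof of Theorem 4.2

By Lemma C.1(a,c), the number of batches is at most
$$G_{M+1}+2M+2+\lceil\log_2\log_2K\rceil+1\le\frac{2eL}{L-31}\frac H{\log_AK}+\log_2\log_2K+2L.$$

There are at most $L$ explorers. Each stores $\mathcal T$, $\hat\mu$, and its current and next policies. The allowed sets, the reference function and the working tables of Steps 3–5 take another $O(D)$ numbers. Step 5 overwrites $\pi$ and $\hat d$ in each iteration, keeping only $\nu$ and $\sum w$. The empirical kernels appear only in the analysis. Hence the memory is $O(LD)$.

Each observed transition updates $O(1)$ entries, and an action can be sampled in $O(\log A)$ operations. A pass has $O(LD)$ additional work and contains at least $LD$ episodes. ∎

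## F Proof of Theorem 4.3

We count separately the batches that end by episode $K^{1-\eta}$ and those that end later. Let $b_0$ be the number of the former.

**Early batches.** For $\gamma\in[0,1/2-2\eta]$, put $p=K^{-\gamma}$ and
$$g(\gamma)=\#\{b\ge1:t_b\le K^{1/2+\gamma+\eta}\}.$$
This threshold is less than $K$, so batch $g(\gamma)+1$ exists.

Consider an MDP with a live state and an absorbing dead state. Any other states are unreachable. After step one, the agent is live with probability $p$, regardless of its action. Each step $2,\dots,H$ has a secret action, drawn independently and uniformly. A live agent stays live exactly when it plays that action. The only reward is one for playing the last secret action while live. The optimal value is $p$.

For $b\le g(\gamma)$, define
$$\ell_b=\big\lceil(\log_A(pt_b))_++\log_A(4H)\big\rceil.$$
We claim that
$$\sum_{b\le g(\gamma)}\ell_b\ge H-1. \tag{19}$$

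Suppose that the sum is at most $H-2$. Then $g(\gamma)\le H$. Let $E_b$ be the event that some episode of batch $b$ survives step one and plays the first $\ell_1+\dots+\ell_b$ secret actions correctly.

Whether none of $E_1,\dots,E_{b-1}$ occurs is determined by the first $\ell_1+\dots+\ell_{b-1}$ secrets and by randomness independent of the secrets. On that event, so is the entire history before batch $b$. The next $\ell_b$ secrets are therefore still uniform, and
$$\Pr\Big(E_b\setminus\bigcup_{b'<b}E_{b'}\Big)\le(t_b-t_{b-1})\,pA^{-\ell_b}\le\frac1{4H}.$$

Thus $E=\bigcup_{b\le g(\gamma)}E_b$ has probability at most $1/4$. Outside $E$, the policies of batches $1,\dots,g(\gamma)+1$ are independent of the last secret. Each of these policies has expected value at most $p/4+p/A\le3p/4$. Averaged over the secrets, the expected regret is at least
$$t_{g(\gamma)+1}\,p/4>K^{1/2+\eta}/4\ge F\sqrt K.$$
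This contradiction proves (19).

Now let
$$a=\tfrac12+2\eta,\qquad u_b=(\log_Kt_b-\tfrac12-\eta)_+,\qquad Z=\frac{H-1}{\log_AK}.$$
Then $b\le g(\gamma)$ exactly when $u_b\le\gamma$. Since $4AH\le K^\eta$ and $\gamma\le1/2$,
$$\frac{\ell_b}{\log_AK}\le(\log_Kt_b-\gamma)_++\eta\le a-(\gamma-u_b).$$
The schedule is the same for all $\gamma$. Hence (19) gives
$$a\,g(\gamma)\ge Z+\int_0^\gamma g(u)\,du\qquad(0\le\gamma\le\tfrac12-2\eta).$$

Call the right side $\Phi(\gamma)$. It is absolutely continuous, with $\Phi(0)=Z$ and $\Phi'\ge\Phi/a$ almost everywhere. Therefore $g(\gamma)\ge(Z/a)e^{\gamma/a}$. At $\gamma=1/2-2\eta$ we have $\gamma/a\ge1-8\eta$ and $1/a\ge2(1-4\eta)$. We conclude that
$$b_0=g(\tfrac12-2\eta)\ge2e(1-12\eta)Z. \tag{20}$$

**Late batches.** Fix $b$, and put $t=\max\{t_{b-1},1\}$ and $\zeta=1/(8\sqrt t)$. Consider two MDPs with rewards only at step one. Action one has a Bernoulli reward with mean $1/2+\zeta$ in the first MDP and $1/2-\zeta$ in the second. All other actions have Bernoulli$(1/2)$ rewards.

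The relative entropy between the two laws of the first $t_{b-1}$ episodes is at most $16\zeta^2t=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

These episodes and the learner's random seed determine the policies of batches $1,\dots,b$. For each such policy, the expected gaps in the two MDPs sum to at least $\zeta/2$. One of the MDPs therefore has expected regret at least $t_b\zeta/4$, so
$$t_b\le32F\sqrt{K\max\{t_{b-1},1\}}.$$

Set $v_b=\ln\big((32F)^2K/\max\{t_b,1\}\big)$. The last inequality says that $v_b\ge v_{b-1}/2$. Since $v_{b_0}\ge\eta\ln K$ and $v_B=2\ln(32F)$,
$$B-b_0\ge\log_2\frac{\eta\ln K}{2\ln(32F)}.$$
Adding (20) proves Theorem 4.3. ∎

**Proof of Corollary 4.4.** For the upper bound, take $\delta=1/K$. Since $SAH=K^{o(1)}$, we can let $L\to\infty$ slowly enough that (1) holds and $L=o(\log\log K)$. The failure event adds at most $H$ to the expected regret. Theorem 4.1 gives the required regret for large $K$, and Theorem 4.2 gives the batch count.

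For the lower bound, take $F=\sqrt{H^3SA}\ln^2K=K^{o(1)}$. Let $\eta\to0$ slowly enough that $K^\eta\ge4AHF$ and $\log(1/\eta)=o(\log\log K)$. It remains to bound the term
$$\log_2\ln(32F)\le\log_2\ln(2H)+o(\log\log K).$$
If $H\le\ln^2K$, then $\log_2\ln(2H)=o(\log\log K)$. Otherwise $H/\log_AK\ge\sqrt H\ln2$, so $\log_2\ln(2H)=o(H/\log_AK)$. In both cases, Theorem 4.3 gives the matching lower bound. ∎
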